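\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mh}[1]{\hat{\mathbf{#1}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Spectral Recovery\\ for Low-rank Multitask Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many small regression problems can together reveal a structure that none of them determines alone. In the common mechanism regression (CMR) model of Gigi, Wiesel, Nevo, Elidan, Hassidim and Matias, this structure is a low-rank factor shared by all the tasks, and their main theorem states that a spectral algorithm recovers it. We give a short and elementary proof of this theorem. Conditionally on the labels, the algorithm computes the Gram matrix of a Gaussian matrix, and the conditional mean of this Gram matrix is a term supported on the shared subspace plus a multiple of the identity. As a result, one concentration lemma and one perturbation lemma suffice, each with a one-paragraph proof. The argument also lowers the dependence on the rank from $R^4$ to $R^2$, removes the requirement of $R$ samples per task, and avoids a faulty step in the original proof.
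\end{abstract}

\section{Introduction}

Labeled data are often spread over many related tasks, with only a few examples in each. Motivated by the estimation of river discharge from satellite images, Gigi et al.~\cite{gigi} proposed to pool such data through a bilinear model, in which one factor is common to all the tasks and the other is local. They also proposed a spectral algorithm for the common factor. Their main result \cite[Theorem 1]{gigi} guarantees its accuracy, even when the tasks are too small for the local factors to be recovered.

The algorithm is simple, but its analysis is long. Its main statistic $\mh A$ is a polynomial of degree four in the Gaussian features, and the proof in \cite{gigi} compares it with its expectation. That proof changes bases, splits $\mh A$ into three parts, and bounds each part in a different way. Altogether it uses three net arguments, two high-order moment calculations based on Isserlis' formula, and a perturbation lemma. The details of the moment calculations and the proof of the perturbation lemma are omitted there.

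In this work, we compare $\mh A$ with its expectation \emph{given the labels}. Once the labels are fixed, $\mh A$ is only quadratic in Gaussian variables, so it can be treated in one piece, by the same lemma that treats the sample covariance. There is no need to return to the unconditional expectation, because the conditional one already has the correct eigenspace. The labels enter through a single chi-square variable per task, and the only higher moments we need are those of this scalar.

This proves the theorem in full, with a slightly stronger conclusion. Apart from elementary linear algebra and probability, the only result we quote is the standard bound for a net of the sphere.

\subsection{Notations}

Matrices and vectors are set in bold. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric $\m A$, the number $\lambda_R(\m A)$ is its $R$-th largest eigenvalue, and the columns of $\m{eigv}_R(\m A)$ are $R$ leading orthonormal eigenvectors, with ties broken arbitrarily. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The distance between the column spaces of two matrices of equal rank is the sine of their largest principal angle,
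\begin{equation}\label{eq:dist}
\dist(\m U,\m V)=\|\m U\m U^\dag-\m V\m V^\dag\|
=\max_{\m 0\ne\m x\in\spn\m V}\ \min_{\m z\in\spn\m U}\frac{\|\m x-\m z\|}{\|\m x\|}.
\end{equation}

\section{Related work}

\textbf{Shared Subspace Estimation}: We know of no proof of the CMR theorem other than the one in \cite{gigi}. The closest later results concern vector-valued features, which is the case $P=1$ in the notation of Section~\ref{sec:model}. Tripuraneni, Jin and Jordan \cite{tjj} analyze a method of moments for isotropic features, and Niu, Su, Xu and Yang \cite{niu} an estimator that splits each task into two halves. Vaswani \cite{vaswani} gives a short analysis of a truncated spectral estimator, under a condition that makes the number of samples per task grow like $\epsilon^{-2}$ for accuracy $\epsilon$. Cai, Chakraborty and Kpotufe \cite{cck} obtain a sharper dependence on the task spectrum than ours, through the perturbation bound of Cai and Zhang \cite{cz}. The theorem proved here has further demands: the features are matrices with task-dependent column correlations, and the whitening matrix is estimated from the same samples as $\mh A$.

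\textbf{Gaussian Conditioning}: Studying the features given the label is the idea behind inverse regression \cite{li}. Freezing the Gaussian coordinates that determine the labels is also standard in the analysis of spectral initialization \cite{cls,luli}. It is used in \cite{gigi} as well, where an $R\times R$ block of each feature matrix is frozen in order to bound two of the three parts of $\mh A$. What is new here is the way it is used. We freeze only the labels, and we keep the conditional mean as the reference matrix to the end of the proof.

\textbf{Concentration and Perturbation}: Our two lemmas are variants of familiar tools, and we claim no novelty for them. Lemma~\ref{lem:gram} combines the Bernstein-type bound for Gaussian quadratic forms \cite{lm,bechar} with a net argument \cite{vershynin}. Lemma~\ref{lem:pert} is a residual argument in the style of Davis and Kahan \cite{dk}. Comparing a noisy Gram matrix with the signal plus a multiple of the identity is also the usual approach in matrix denoising, see e.g.\ \cite{cz}.

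\section{Common Mechanism Regression (CMR)}\label{sec:model}

The model of \cite{gigi} has $I$ tasks with $T$ samples each. Sample $t$ of task $i$ is a feature matrix $\m X_{it}\in\mathbb R^{B\times P}$ together with the label
\[
y_{it}=\tr(\m W^T\m X_{it}\m V_i).
\]
Here $\m W\in\mathbb R^{B\times R}$ is the common factor and $\m V_i\in\mathbb R^{P\times R}$ are the local ones. The CMR algorithm estimates the column space of $\m W$ as follows.

\begin{center}\textbf{Algorithm 1: CMR estimate of the common factor \cite{gigi}}\end{center}
\vspace{-0.6cm}
\begin{gather*}
\m Z_i=\frac1T\sum_t y_{it}\m X_{it},\qquad
\mh A=\frac1I\sum_i\m Z_i\m Z_i^T,\qquad
\mh\Gamma=\frac1{ITP}\sum_{i,t}\m X_{it}\m X_{it}^T,\\
\mh B=\mh\Gamma^{-1/2}\mh A\mh\Gamma^{-1/2},\qquad
\mh W=\mh\Gamma^{-1/2}\,\m{eigv}_R(\mh B).
\end{gather*}

Equivalently, the columns of $\mh W$ are $\mh\Gamma$-orthonormal solutions of $\mh A\m w=\theta\mh\Gamma\m w$ for the $R$ largest generalized eigenvalues $\theta$. In particular, subtracting a multiple of $\mh\Gamma$ from $\mh A$ has no effect on the output, even if the multiple depends on the data.

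\section{Theoretical Analysis of CMR}\label{sec:theory}

The statistical assumptions are those of \cite{gigi}.
\begin{enumerate}[label={[A\arabic*]}]
\item \textbf{Matrix Variate Normal}: $\m X_{it}=\m\Gamma_i^{1/2}\m G_{it}\m\Delta_i^{1/2}$, where $\m\Gamma_i$ and $\m\Delta_i$ are covariance matrices, and all the entries of all the $\m G_{it}\in\mathbb R^{B\times P}$ are independent standard Gaussians.
\item \textbf{Shared $B$-covariance}: $\m\Gamma_i=\m\Gamma$ for every task $i$.
\end{enumerate}
The constant in the theorem is built from the same coefficients as in \cite[Appendix A]{gigi}. Let
\[
\m Q=\frac1I\sum_i\m V_i^T\m\Delta_i^2\m V_i,\qquad
\lambda=\lambda_R(\m\Gamma\m W\m Q\m W^T\m\Gamma),\qquad
L_i=\|\m\Gamma\|^2\|\m W\|^2\|\m\Delta_i\|^2\|\m V_i\|^2 .
\]
We take $\m\Gamma\succ0$ and $\lambda>0$, since otherwise the constant of \cite{gigi} is not finite. Thus $\m W$ has rank $R$. Moving a scalar factor between $\m\Gamma$ and the $\m\Delta_i$ changes neither the data nor $\lambda$ and $L_i$, so we normalize $\sum_i\tr\m\Delta_i=IP$. Let $\kappa$ be the condition number of $\m\Gamma$, and let
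\[
\eta=\frac1{I}\sum_i\frac{L_i}\lambda,\quad
\nu=\max_i\frac{L_i}\lambda,\quad
\psi=\frac1I\sum_i\|\m\Delta_i\|^2,\quad
\chi=\max_i\|\m\Delta_i\|,\quad
k_0=\nu^2+\eta^2\psi+\eta\chi .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with $k=C\kappa k_0$. Assume [A1]--[A2] and let $0<\epsilon\le1$. If
\begin{equation}\label{eq:cond}
IT\ge k\cdot\epsilon^{-2}\cdot R^2\cdot\max\left\{\frac{\log(IT)}T,1\right\}^2\cdot\max\left\{\frac PT,1\right\}\cdot B,
\end{equation}
then
\[
\Prob\left[\dist(\m W,\mh W)\ge\epsilon\right]\le\frac1B+4e^{-B}.
\]
\end{theorem}

This implies Theorem 1 of \cite{gigi}, which has $R^4$ in place of $R^2$, has $9e^{-B}$ in place of $4e^{-B}$, and also assumes $R\le T$. Values $\epsilon>1$ need no proof, as the distance never exceeds one. The two constants $k$ are compared in Section~\ref{sec:k}.

Two extreme cases illustrate the condition, with $k$ and $\epsilon$ held fixed. For a single task, $T$ of order $R^2B+R\sqrt{BP}$ suffices. For a single sample per task, $I/\log^2I$ of order $R^2BP$ suffices, and every rank is now allowed.

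The idea of the proof is as follows. After a change of variables we may take $\m\Gamma=\m I$. Given the labels, the matrices $\m Z_i$ are Gaussian, and their means and covariances show that the conditional expectation of $\mh A$ is $\m H+\tau\m I$, with the columns of $\m H$ in $\spn\m W$. Both $\m H$ and $\tau$ are random. We do not need accurate estimates of either, only a lower bound on $\lambda_R(\m H)$ and crude upper bounds. Gaussian concentration gives $\mh A\approx\m H+\tau\m I$ and $\mh\Gamma\approx\m I$. Hence $\mh A-\tau\mh\Gamma\approx\m H$, and the algorithm does not distinguish $\mh A-\tau\mh\Gamma$ from $\mh A$. Appendix A contains the complete proof. Appendix B shows that $\tau$ cannot be replaced by its mean.

\section{Summary and Future Work}

We proved the recovery guarantee of the CMR algorithm by centering its statistic at the conditional mean given the labels. This replaces the analysis of a quartic random matrix by that of a Gaussian Gram matrix. The proof relies on the independence of orthogonal Gaussian components, and it would be interesting to find an equally short argument for other feature distributions. We have also not tried to optimize the dependence of $k$ on the task geometry, for which \cite{cck} suggests room for improvement.

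\clearpage
\section*{Appendix A - Main theorem proof}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We state two lemmas, deduce the theorem, and then prove the lemmas. The first lemma will be applied to both $\mh A$ and $\mh\Gamma$.

\begin{lemma}\label{lem:gram}
Let $\m Y$ be a matrix with $B$ rows and jointly Gaussian entries, not necessarily centered, and let $s,v>0$. Suppose that for every unit vector $\m u$, the mean $\m m$ and the covariance $\m\Sigma$ of $\m Y^T\m u$ satisfy
\[
\|\m\Sigma\|\le s,\qquad \tr(\m\Sigma^2)+\m m^T\m\Sigma\m m\le v .
\]
Then, with probability at least $1-2e^{-B}$,
\[
\left\|\m Y\m Y^T-\E[\m Y\m Y^T]\right\|\le16\sqrt{vB}+32sB .
\]
The second hypothesis follows from the first whenever $v\ge s\,\|\E[\m Y\m Y^T]\|$.
\end{lemma}

The second lemma is deterministic, and turns such bounds into a bound on $\mh W$.

\begin{lemma}\label{lem:pert}
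Let $\tau\ge0$, and let $\m H$ be a symmetric matrix with columns in $\spn\m W$ and $\lambda_R(\m H)\ge\frac12$. If
\[
\gamma\equiv\|\mh A-\m H-\tau\m I\|+(1+\tau)\|\mh\Gamma-\m I\|\le\tfrac14,
\]
then $\mh\Gamma$ is invertible and $\dist(\m W,\mh W)\le8\gamma$.
\end{lemma}

We now prove Theorem~\ref{thm:main}.

\paragraph{Standardize.}
Replace $\m X_{it}$ by $\m\Gamma^{-1/2}\m X_{it}$ and $\m W$ by $\m\Gamma^{1/2}\m W$. The labels stay the same, and $\mh A$ and $\mh\Gamma$ are multiplied on both sides by $\m\Gamma^{-1/2}$. By the generalized eigenvector description, $\mh W$ becomes $\m\Gamma^{1/2}\mh W$, and by (\ref{eq:dist}) the old distance is at most $\sqrt\kappa$ times the new one. The new $L_i$ is at most $L_i/\|\m\Gamma\|$ and the new $\lambda$ is at least $\lambda/\|\m\Gamma\|$, so $k_0$ does not increase. It therefore suffices to prove the theorem for $\m\Gamma=\m I$, and apply it with $\epsilon/\sqrt\kappa$. Scaling $\m W$ changes neither $\mh W$ nor $k_0$, so we also take $\lambda=1$. With
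\[
\ell=\max\left\{\frac{\log(IT)}T,1\right\},\qquad
\rho=\max\left\{\frac PT,1\right\},\qquad
\delta=\ell R\sqrt{\frac{\rho B}{IT}},
\]
condition (\ref{eq:cond}) reads $k_0\delta^2\le\epsilon^2/C$.

Let $\m M_i=\m W\m V_i^T\m\Delta_i$, and write $\m W\m V_i^T\m\Delta_i^{1/2}=\sigma_i\m U_i$ with $\sigma_i\ge0$ and $\|\m U_i\|_F=1$. Both products have rank at most $R$, and $\frac1I\sum_i\m M_i\m M_i^T=\m W\m Q\m W^T$. Hence
\begin{equation}\label{eq:sizes}
\|\m M_i\|^2\le L_i,\qquad \sigma_i^2\|\m\Delta_i\|\le RL_i,\qquad 1\le\|\m W\m Q\m W^T\|\le\eta\le\nu .
\end{equation}

\paragraph{Condition on the labels.}
We have $y_{it}=\sigma_ig_{it}$, where the $g_{it}=\tr(\m U_i^T\m G_{it})$ are independent standard Gaussians. The residuals $\m N_{it}=\m G_{it}-g_{it}\m U_i$ are independent centered Gaussian matrices. They are uncorrelated with the family $\m g=(g_{it})$, and so are independent of it. In these terms,
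\[
\m Z_i=a_i\m M_i+\frac{\sigma_i}T\sum_tg_{it}\m N_{it}\m\Delta_i^{1/2},\qquad a_i=\frac1T\sum_tg_{it}^2 .
\]
Thus, given $\m g$, the $\m Z_i$ are independent Gaussian matrices. For a unit vector $\m u$ we have $\cov(\m G_{it}^T\m u)=\m I$, so $\cov(\m N_{it}^T\m u)=\m I-\m U_i^T\m u\m u^T\m U_i$ and
\begin{equation}\label{eq:law}
\E[\m Z_i^T\m u\mid\m g]=a_i\m M_i^T\m u,\qquad
\cov(\m Z_i^T\m u\mid\m g)=\frac{a_i}T\left(\sigma_i^2\m\Delta_i-\m M_i^T\m u\m u^T\m M_i\right).
\end{equation}
Now $\m u^T\mh A\m u=\frac1I\sum_i\|\m Z_i^T\m u\|^2$. Adding the squared norm of each mean in (\ref{eq:law}) to the trace of the covariance gives the key identity
\begin{equation}\label{eq:key}
\E[\mh A\mid\m g]=\m H+\tau\m I,\qquad
\m H=\frac1I\sum_i\Big(a_i^2-\frac{a_i}T\Big)\m M_i\m M_i^T,\qquad
\tau=\frac1{IT}\sum_ia_i\sigma_i^2\tr\m\Delta_i .
\end{equation}
For every $\m g$, the columns of $\m H$ lie in $\spn\m W$ and $\tau\ge0$.

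\paragraph{Bound $\m H$ and $\tau$.}
Let $\mathcal E$ be the event, determined by $\m g$, that
\[
\max_ia_i\le10\ell\qquad\text{and}\qquad\|\m H-\E\m H\|_F\le\tfrac12 .
\]
The $Ta_i$ are independent chi-square variables with $T$ degrees of freedom. Since $\E e^{Ta_i/4}=2^{T/2}$, Markov's inequality gives $\Prob[a_i>10\ell]\le e^{-2T\ell}\le(IT)^{-2}$. The moments $\E a_i^n=\prod_{j=0}^{n-1}(1+2j/T)$ show that $a_i^2-a_i/T$ has mean $1+1/T$ and variance $8/T+32/T^2+34/T^3\le74/T$. Therefore
\[
\E\m H=\Big(1+\frac1T\Big)\m W\m Q\m W^T,\qquad
\E\|\m H-\E\m H\|_F^2\le\frac{74}{I^2T}\sum_i\|\m M_i\m M_i^T\|_F^2\le\frac{74R\nu^2}{IT}.
\]
By a union bound and Chebyshev's inequality, $\Prob[\mathcal E^c]\le(1+296R\nu^2)/(IT)$. This is at most $1/B$ when $C\ge297$. On $\mathcal E$, Weyl's inequality and (\ref{eq:sizes}) give
\begin{equation}\label{eq:good}
\lambda_R(\m H)\ge\tfrac12,\qquad\|\m H\|\le3\eta,\qquad\tau\le10\ell R\eta\rho .
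\end{equation}

\paragraph{Bound $\mh A$ and $\mh\Gamma$.}
Fix $\m g$ in $\mathcal E$, and write $\mh A=\m Y\m Y^T$ with $\m Y=I^{-1/2}[\m Z_1,\dots,\m Z_I]$. The conditional covariance of $\m Y^T\m u$ is block diagonal, and by (\ref{eq:law}) its $i$-th block is at most $a_i\sigma_i^2\m\Delta_i/(IT)$. By (\ref{eq:sizes}) and (\ref{eq:good}), Lemma~\ref{lem:gram} applies to the conditional law with $s=10\ell R\nu/(IT)$ and $v=s(\|\m H\|+\tau)\lesssim\nu^2\delta^2/B$. So, except with conditional probability $2e^{-B}$,
\begin{equation}\label{eq:A}
\|\mh A-\m H-\tau\m I\|\lesssim\nu\delta+\nu\delta^2 .
\end{equation}
Next, without conditioning, write $\mh\Gamma=\m Y\m Y^T$ with $\m Y=(ITP)^{-1/2}[\m X_{11},\dots,\m X_{IT}]$. This time $\m Y^T\m u$ is centered, and its covariance is block diagonal with $T$ copies of each $\m\Delta_i/(ITP)$. Thus $\E\mh\Gamma=\m I$, and Lemma~\ref{lem:gram} applies with $s=\chi/(ITP)$ and $v=\psi/(ITP)$. So, except with probability $2e^{-B}$,
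\begin{equation}\label{eq:Gamma}
\|\mh\Gamma-\m I\|\lesssim\sqrt{\frac{\psi B}{ITP}}+\frac{\chi B}{ITP}
\le\frac{\sqrt\psi\,\delta+\chi\delta^2}{\ell R\rho},
\end{equation}
where the last step uses $1\le\rho\le P$ and $\ell R\ge1$.

\paragraph{Union bound.}
With probability at least $1-1/B-4e^{-B}$, the bounds (\ref{eq:good}), (\ref{eq:A}) and (\ref{eq:Gamma}) all hold. Then $1+\tau\le11\ell R\eta\rho$, and the quantity $\gamma$ of Lemma~\ref{lem:pert} satisfies
\[
\gamma\lesssim(\nu+\eta\sqrt\psi)\,\delta+(\nu+\eta\chi)\,\delta^2\lesssim\sqrt{k_0}\,\delta+k_0\delta^2\le\frac{2\epsilon}{\sqrt C}.
\]
For a large enough absolute constant $C$ we get $\gamma<\epsilon/8$, and Lemma~\ref{lem:pert} gives $\dist(\m W,\mh W)<\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:gram}}

Let $\m E=\m Y\m Y^T-\E[\m Y\m Y^T]$ and fix a unit vector $\m u$. In an eigenbasis of $\m\Sigma$, the variable $\|\m Y^T\m u\|^2$ is distributed as $\sum_j(m_j+\sqrt{c_j}\,\xi_j)^2$, where the $c_j\in[0,s]$ are the eigenvalues and the $\xi_j$ are independent standard Gaussians. For $|\theta|\le1/(4s)$, the one-dimensional Gaussian integral gives
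\[
\log\E\,e^{\theta\m u^T\m E\m u}
=\sum_j\left[-\frac12\log(1-2\theta c_j)-\theta c_j+\frac{2\theta^2c_jm_j^2}{1-2\theta c_j}\right]
\le4\theta^2\sum_j(c_j^2+c_jm_j^2)\le4\theta^2v,
\]
since $-\log(1-x)-x\le x^2$ for $|x|\le\frac12$. Take $\theta=\min\{\sqrt{B/v},1/(4s)\}$. Markov's inequality, applied with $\pm\theta$, shows that except with probability $2e^{-4B}$,
\[
|\m u^T\m E\m u|\le4\theta v+4B/\theta\le8\sqrt{vB}+16sB .
\]
There is a set $\mathcal N$ of at most $9^B\le e^{3B}$ unit vectors such that $\|\m S\|\le2\max_{\m u\in\mathcal N}|\m u^T\m S\m u|$ for every symmetric $B\times B$ matrix $\m S$ \cite[Lemmas 5.2 and 5.4]{vershynin}. A union bound over $\mathcal N$ proves the inequality. The last claim holds because $\tr(\m\Sigma^2)+\m m^T\m\Sigma\m m\le s(\tr\m\Sigma+\|\m m\|^2)=s\,\m u^T\E[\m Y\m Y^T]\m u$. \qed

\subsection{Proof of Lemma \ref{lem:pert}}

Let $\m D=\mh A-\tau\mh\Gamma$. Then $\|\m D-\m H\|\le\gamma$ and $\|\mh\Gamma-\m I\|\le\gamma$, so the eigenvalues of $\mh\Gamma$ lie in $[\frac34,\frac54]$. Every $\m x$ in the span of $\m{eigv}_R(\m H)$ satisfies $\m x^T\m D\m x\ge\frac14\|\m x\|^2\ge\frac15\m x^T\mh\Gamma\m x$. By the Courant--Fischer formula, the $R$ largest eigenvalues of $\mh\Gamma^{-1/2}\m D\mh\Gamma^{-1/2}=\mh B-\tau\m I$ are at least $\frac15$. Collect them in a diagonal matrix $\m\Theta$, so that $\mh\Gamma\mh W=\m D\mh W\m\Theta^{-1}$. The projection $\m\Pi=\m I-\m W\m W^\dag$ annihilates $\m H$, and therefore
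\[
\m\Pi\mh W=\m\Pi(\m I-\mh\Gamma)\mh W+\m\Pi(\m D-\m H)\mh W\m\Theta^{-1}.
\]
It follows that $\|\m\Pi\mh W\|\le6\gamma\|\mh W\|$. The singular values of $\mh W=\mh\Gamma^{-1/2}\m{eigv}_R(\mh B)$ lie in $[\sqrt{4/5},\sqrt{4/3}]$, so (\ref{eq:dist}) gives $\dist(\m W,\mh W)\le6\gamma\sqrt{5/3}\le8\gamma$. \qed

\subsection{Comparison of the constant \texorpdfstring{$k$}{k}}\label{sec:k}

The theorem in \cite{gigi} leaves $k$ unspecified. Its appendix expands $k$ as a function of $\kappa$ times a sum $k'$ of nonnegative terms. Among these terms are absolute multiples of $\max\{\nu,\nu^2\}$ and of $\max\{\kappa\eta\chi,\kappa^2\eta^2\psi\}$. Hence $k_0\lesssim k'$, and our constant is at most an absolute multiple of $\kappa k'$, which has the same form. In particular, no dependence on $I,T,B,P$ or $R$ has been moved into the constant.

\section*{Appendix B - The need for a random center}

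This appendix is not used in the proof. Lemma 1 of \cite{gigi} asserts that $\mh A$ is close to its unconditional expectation, and the following example shows that it fails as stated.

Take $R=T=1$, $B=3$, $\m\Gamma=\m I$ and $\m\Delta_i=\m I$, and let $\m W$ and all the $\m V_i$ be first coordinate vectors, so that $L_i=1$. For accuracy $1$, the hypothesis of that lemma becomes $I\ge cP\log^2I$ with an absolute constant $c$. Its conclusion is that $\|\mh A-\E\mh A\|\ge1$ has probability at most $\frac13+5e^{-3}<0.6$. Let $I=\lceil P^{3/2}\rceil$ and $P\to\infty$, so that the hypothesis eventually holds. In this example
\[
\hat A_{22}=\frac1I\sum_ig_{i1}^2q_i,\qquad\tau=\frac PI\sum_ig_{i1}^2,\qquad\E\hat A_{22}=P,
\]
where the $q_i$ are independent chi-square variables with $P$ degrees of freedom, independent of $\m g$. We have $\E(\hat A_{22}-\tau)^2=6P/I\to0$. On the other hand $P/\sqrt I\to\infty$, so the central limit theorem gives $|\tau-P|\to\infty$ in probability. Hence $\|\mh A-\E\mh A\|\to\infty$ in probability.

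The discrepancy comes from the bound on the term $\m E_3$ in \cite{gigi}, where a conditional Bernstein inequality is used as a bound on the deviation from the unconditional mean. The large fluctuation in the example is that of the scalar shift $\tau$, which Lemma~\ref{lem:pert} does not need to control. This is why the theorem of \cite{gigi} is nevertheless true.

\end{document}
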